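\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\H}{\mathbb H}
\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SDP}{\mathsf{SDP}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Sparsest Cut, treewidth and doubling metrics]{Sparsest Cut on graphs of treewidth $w$ has a randomized polynomial-time $O(\log w\log\log w)$-approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

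\begin{abstract}
We give a randomized algorithm that approximates the Sparsest Cut Problem with arbitrary demands within a factor of $O(\log w\log\log w)$ when the capacity graph has treewidth at most $w$. Its running time is a polynomial that does not depend on $w$. The integrality gap of the Goemans--Linial semidefinite program on the same inputs is at least a fixed power of $w$.

Two consequences concern the geometric setting in which Naor and Young proved that this program loses a factor of order $\sqrt{\log n}$. For every fixed doubling constant, one can find in randomized polynomial time an embedding of an $n$-point doubling metric into $\ell_1$ whose distortion is within a factor of $O(\log\log n\log\log\log n)$ of the optimum. The same ratio is achieved for Sparsest Cut with arbitrary demands on unweighted graphs that are volume doubling and satisfy an $L_1$ Poincar\'e inequality, with fixed constants. In both settings this is exponentially better than the Goemans--Linial relaxation. We do not improve the ratio $O(\sqrt{\log n})$ for unrestricted inputs.

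The algorithm rounds a polynomial-size part of the Sherali--Adams hierarchy. It adds one random Lipschitz function per scale, and pays for each of them by locally reweighting the solution. The reweightings form a martingale, so the cost of an edge does not accumulate over the scales.
\end{abstract}

\maketitle

\section{Introduction}

Let $V$ be a set of $n$ points. An instance of the \emph{Sparsest Cut Problem} assigns a capacity $C_{uv}\ge0$ and a demand $D_{uv}\ge 0$ to each unordered pair $\{u,v\}\subseteq V$. For a semimetric $\sigma$ on $V$ put $C(\sigma)=\sum_{\{u,v\}}C_{uv}\sigma(u,v)$, and define $D(\sigma)$ similarly. For $\Phi:V\to\R$ we write $C(\Phi)$ and $D(\Phi)$ when $\sigma(u,v)=|\Phi(u)-\Phi(v)|$. One seeks a set $E\subseteq V$ that attains
\[
\OPT(C,D)=\min\Big\{\frac{C(\1_E)}{D(\1_E)}:\ E\subseteq V,\ D(\1_E)>0\Big\}.
\]
The ratio above is the \emph{sparsity} of $E$. The \emph{capacity graph} consists of the pairs with $C_{uv}>0$. The demands are unrestricted throughout this paper.

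The best known polynomial-time approximation ratio is $O(\sqrt{\log n})$ \cite{ARV,ALN,CNR}. It comes from the semidefinite program of Goemans and Linial, and Naor and Young \cite{NY17,NY18} proved that this program can do no better. Their instance is remarkably tame. It lives in the $5$-dimensional Heisenberg group, where each scale separately is easy, and the entire loss comes from having to treat $\log n$ scales at once. This raises the question whether the accumulation of losses over scales is a feature of the problem, or only of the relaxation. We show that another relaxation, also of polynomial size, avoids it.\footnote{We write $a\lesssim b$ or $a=O(b)$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Subscripts indicate parameters on which $c$ may depend. Inputs are rational, $n$ is assumed to exceed a universal constant, and balls are closed. Continuous random variables are sampled bit by bit, to the precision needed to decide the comparisons in which they occur.}

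\begin{thm}\label{thm:main}
There is a randomized polynomial-time algorithm with the following property. If the capacity graph has treewidth at most $w$, where $w\ge16$, then with probability at least $\frac12$ it outputs a set of sparsity $O(\log w\log\log w)\cdot\OPT(C,D)$. The polynomial that bounds the running time does not depend on $w$.
\end{thm}

Earlier algorithms for general demands whose ratio depends only on $w$ need time at least exponential in $w$; see Section~\ref{sec:history}. Theorem~\ref{thm:main} improves on $O(\sqrt{\log n})$ whenever $\log w\log\log w=o(\sqrt{\log n})$. The range of polylogarithmic treewidth, which those algorithms do not cover in polynomial time, is what the following applications require.

\subsection{Bi-Lipschitz embeddings}
For a finite metric space $(X,d)$, let $c_1(X)$ be the least $\alpha\ge 1$ for which some $f:X\to L_1$ satisfies $d(x,y)/\alpha\le\|f(x)-f(y)\|_1\le d(x,y)$ for all $x,y$. The space is \emph{$K$-doubling} if every ball is covered by $K$ balls of half the radius.

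\begin{thm}\label{thm:doubling}
There is a randomized polynomial-time algorithm that, given a $K$-doubling metric space $X$ with $n$ points, outputs with probability at least $\frac12$ an embedding of $X$ into $\ell_1$ of distortion
\[
O(\tau\log\tau)\cdot c_1(X),\qquad\text{where }\tau=2+\log K\cdot\log\log n .
\]
For fixed $K$, it thus approximates $c_1(X)$ within a factor of $O_K(\log\log n\log\log\log n)$.
\end{thm}

The quantity being approximated ranges from $1$ to order $\sqrt{\log n}$ for fixed $K$ \cite{GKL,NY17}. To our knowledge, no polynomial-time ratio $o(\sqrt{\log n})$ was known.

Call a finite connected graph a \emph{$K$-Poincar\'e graph} if its balls satisfy $|B(u,2r)|\le K|B(u,r)|$ for all $u$ and $r>0$, and every set of vertices $E$ satisfies
\begin{equation}\label{eq:PI}
\sum_{u}\frac1{|B(u,r)|}\sum_{v\in B(u,r)}|\1_E(u)-\1_E(v)|\le Kr|\partial E|\qquad(r>0),
\end{equation}
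where $\partial E$ is the edge boundary. Examples are discrete tori of fixed dimension and, more generally, finite Cayley graphs that are volume doubling with a fixed constant.

\begin{thm}\label{thm:PI}
For every $K$ there is a randomized polynomial-time algorithm that approximates Sparsest Cut within a factor of $O_K(\log\log n\log\log\log n)$ when the capacities equal $1$ on the edges of a $K$-Poincar\'e graph and $0$ elsewhere.
\end{thm}

\subsection{The SDP relaxation}
A semimetric is of \emph{negative type} if its square root embeds isometrically into Hilbert space. The Goemans--Linial value $\SDP(C,D)$ is the infimum of $C(\sigma)/D(\sigma)$ over such $\sigma$. This relaxation cannot give any of the three theorems above. For Theorem~\ref{thm:doubling} this is the content of \cite{LN,NY17}: balls in the Heisenberg group are uniformly doubling and uniformly equivalent to metrics of negative type, yet their $L_1$ distortion has order $\sqrt{\log n}$. The same results have the following consequence.

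\begin{prop}\label{prop:gap}
There are universal constants $K,c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For infinitely many $n$, some instance with unit capacities on an $n$-vertex $K$-Poincar\'e graph has $\OPT/\SDP\gtrsim\sqrt{\log n}$.
\item[(b)] For all large $w$, some instance of treewidth at most $w$ has $\OPT/\SDP\gtrsim w^{c}$.
\end{enumerate}
\end{prop}

Part (b) is a direct combination of \cite{NY17} with an embedding of Talwar \cite{Tal}, and we claim no novelty for it. It applies also to the weaker multicommodity flow relaxation.

\subsection{The LP relaxation}
\begin{defn}
A \emph{hierarchy} on $V$ is a rooted tree $T$ together with a partition $(V_t)_{t\in T}$ of $V$ into possibly empty blocks. Let $A_t$ be the union of the blocks along the path from the root to $t$. If $u\in V_t$ we call $t$ the \emph{node of $u$} and put $A(u)=A_t$. Two points $u,v$ are \emph{comparable} if $u\in A(v)$ or $v\in A(u)$. The \emph{height} is the largest number of nodes on a path from the root, and the \emph{width} is $\max_t|A_t|$.
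\end{defn}

Fix a hierarchy and $\ell\in\mathbb N$. A set $F\subseteq V$ is \emph{admissible} if it is the union of at most $\ell$ points of a single $A_t$ and at most three arbitrary points. A \emph{local system of order $\ell$} assigns to each admissible $F$ a probability measure on $\{-1,1\}^F$, consistently under restriction. If a function of $f\in\{-1,1\}^V$ depends only on the coordinates in an admissible set, then it has a well-defined expectation, which we denote by $\pE$. The semimetric of the system is
\[
\rho(x,y)=\pE\big[\1_{\{f(x)\ne f(y)\}}\big].
\]
Every probability measure on $\{-1,1\}^V$ induces a local system. If the width is at most $W$, then local systems form a polytope in at most $8|T|(n+1)^3(2W+2)^\ell$ variables. It is a part of the Sherali--Adams hierarchy \cite{SA}. Theorems~\ref{thm:main}--\ref{thm:PI} all follow from the next statement.

\begin{thm}\label{thm:round}
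There is a universal constant $c_0$ with the following property. Fix $W\ge16$, $\e\in(0,1)$, and a hierarchy on $V$ of width at most $W$ and height at most $h$. Let $\rho$ be the semimetric of a local system of order
\[
\ell\ge c_0\Big(h+\frac{\log(1/\e)}{\log W}\Big).
\]
Then there is a random function $\Phi:V\to[-3,3]$ such that
\begin{align}
\E|\Phi(u)-\Phi(v)|&\le 8\rho(u,v)&&\text{for all comparable }u,v,\label{eq:upper}\\
\E|\Phi(x)-\Phi(y)|&\gtrsim\frac{\rho(x,y)}{\log W\log\log W}&&\text{for all $x,y$ with }\rho(x,y)\ge\e.\label{eq:lower}
\end{align}
It can be sampled in time polynomial in $W$, $\log(1/\e)$ and the size of the system.
\end{thm}

The number of scales, $\log(1/\e)$, affects the order of the system but not the distortion.

\subsection{From rounding to approximation}
\begin{lem}\label{lem:hier}
Given a graph with at most $n$ vertices and treewidth at most $w\ge1$, one can find in time $n^{O(1)}$ a number $16\le W\lesssim(w\log n)^3$ and a hierarchy of width at most $W$ in which adjacent vertices are comparable. For this hierarchy and $\e=n^{-O(1)}$, the local systems required by Theorem~\ref{thm:round} have size $n^{O(1)}$.
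\end{lem}

\begin{proof}
By \cite{BGHK} one can compute a tree decomposition whose bags have size $O(w\log n)$. Let $q\le n$ be the maximum of $\lceil\log_2n\rceil$ and the largest bag size. For any set $X$ of vertices there are at most $q$ bags whose removal leaves, in the graph induced on $X$, only components of size at most $|X|/q$. To find them, root the decomposition and count each vertex of $X$ in the highest bag that contains it. Then repeatedly cut off a lowest subtree whose count exceeds $|X|/q$, and mark its top bag.

Let the removed vertices of $X$ form a block, and recurse on the components, starting with the whole graph. The resulting hierarchy has height $h\le1+\log_qn\le 2q$, at most $nh$ nodes, and width at most $W=2q^3$. Adjacent vertices are comparable. We may take $\ell\lesssim\log n/\log W$, and then $(2W+2)^\ell=n^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:round}]
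A set of sparsity $0$ can be detected from the components of the capacity graph, so assume that $\OPT>0$. Apply Lemma~\ref{lem:hier} to the capacity graph, with $\e=n^{-2}$. By trying all pairs, we may suppose that we know a pair $\{a,b\}$ of largest demand among those separated by some fixed optimal set. Let $D'$ be obtained from $D$ by deleting all demands larger than $D_{ab}$. Using linear programming, minimize $C(\rho)/D'(\rho)$ over the local systems with $\rho(a,b)=1$. The minimum is at most $\OPT$.

Since $D'(\rho)\ge D_{ab}$, the pairs with $\rho<\e$ contribute at most half of $D'(\rho)$. Theorem~\ref{thm:round} therefore gives, for some $\Lambda\lesssim\log W\log\log W$,
\[
\E\,C(\Phi)\le8\,\OPT\cdot D'(\rho),\qquad \E\,D'(\Phi)\ge D'(\rho)/(2\Lambda).
\]
The random variable $D'(\Phi)-C(\Phi)/(32\Lambda\,\OPT)$ has mean at least $D'(\rho)/(4\Lambda)$ and never exceeds $3n^2D'(\rho)$. So it is positive with probability at least $1/(12\Lambda n^2)$. When it is positive, integration over $r$ shows that one of the sets $\{\Phi>r\}$ has sparsity less than $32\Lambda\,\OPT$. Polynomially many repetitions find such a set.

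As $\log W\lesssim\log w+\log\log n$, this proves the theorem when $w\ge\sqrt{\log n}$. For smaller $w$ we use the $O(1)$-approximation of \cite{CKMSUV}, which runs in time $2^{O(w^2)}n^{O(1)}$. One runs both algorithms, the second with a polynomial time limit, and returns the better set.
\end{proof}

\subsection{Overview of the proof of Theorem~\ref{thm:round}}
At each scale it is easy to find a random $1$-Lipschitz function that separates the pairs at that scale. Adding these functions with random signs multiplies the length of an edge by the square root of the number of scales. By \cite{NY17}, no argument that uses only the semimetric $\rho$ can avoid this.

A local system carries more information. Let $M(x)=\pE[f(x)]$, and reweight the system by $1\pm\frac12f(z)$. Up to an additive constant, this changes $M$ by exactly $\mp\rho(\cdot,z)$. The new function is still $2$-Lipschitz for the \emph{reweighted} semimetric, and the two reweighted semimetrics average to $\rho$. Thus a distance function with a random sign can be added at no expected cost, however many have been added before.

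We therefore use, at each scale, a Lipschitz function that is \emph{piecewise} a distance function. Each piece is reweighted at its own center and is then treated separately. Near the boundary of a piece we stay idle until the scale is smaller than the distance to that boundary. An edge then pays nothing while its endpoints lie in one piece, and pays a constant factor once, when they are first separated.

The centers used at a point $x$ lie in $A(x)$, so each reweighting multiplies the size of the relaxation by about $W$. We can afford only $O(\log n/\log W)$ of them at each point. We arrange that a reweighting either moves the piece down the hierarchy, or occurs with a probability controlled by the local growth of a single block. These growth rates telescope over the scales.

\subsection{Historical overview and directions for further research}\label{sec:history}
The ratio $O(\log n)$ for general demands was obtained in \cite{LLR,AR} from Bourgain's embedding \cite{Bou}. The bound $O(\sqrt{\log n})$ was proved for uniform demands in \cite{ARV}, and for general demands in \cite{CNR}, improving on \cite{ALN}. The Goemans--Linial gap was shown to be unbounded in \cite{KV}, and the route through the Heisenberg group was developed in \cite{LN,CK,CKN,NY17}. Recent preprints give a nearly matching gap for uniform demands \cite{OAI1} and the NP-hardness of every constant ratio \cite{OAI2}. By the latter, the ratio in Theorem~\ref{thm:main} must grow with $w$ unless NP has randomized polynomial-time algorithms.

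The closest earlier work rounds Sherali--Adams solutions along a tree decomposition. Chlamt\'a\v c, Krauthgamer and Raghavendra \cite{CKR} obtained a ratio depending only on $w$ in time $2^{O(w)}n^{O(1)}$. Gupta, Talwar and Witmer \cite{GTW} obtained the ratio $2$ in time $n^{O(w)}$, and \cite{CMV} obtained it in time $2^{2^{O(w)}}n^{O(1)}$. Chalermsook et al.\ \cite{CKMSUV} gave further tradeoffs, including $O(w^2)$ in time $2^{O(w)}n^{O(1)}$. All of these sample the cut on an entire bag, which is why they are exponential in $w$. Combined with \cite{Tal}, they lead only to quasipolynomial algorithms for doubling metrics.

Several of our ingredients are borrowed. Reweighting is a standard way of rounding hierarchies \cite{BKS}, and martingales of linear reweightings are the localization schemes of \cite{CE}. Partitions with exponential radii and shifts come from \cite{Bar,MPX}. Top-down ball growing in a tree decomposition was used for multicut in \cite{FIKMZ}. The random subsets are Bourgain's \cite{Bou}, and the telescoping of growth rates is in the spirit of measured descent \cite{KLMN}. Cheeger and Kleiner \cite{CK13} refined monotone cuts scale by scale to embed certain inverse limits into $L_1$. What is new here is the use of the reweighting identity on the pieces of a Lipschitz function, which glues the scales.

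Three questions remain. Can the ratio in Theorem~\ref{thm:main} be reduced to $O(\sqrt{\log w})$? Is a ratio depending only on $K$ possible in Theorem~\ref{thm:doubling}? Can any polynomial-time algorithm beat $\sqrt{\log n}$ on all inputs? Our method gains nothing on instances whose difficulty lies at a single scale.

\section{Proof of Theorem~\ref{thm:round}}

Put $m=\lceil\log_2(4W)\rceil$. By increasing $W$, we may assume that $m$ exceeds any given universal constant. Set
\[
L=\lceil12\log_2m\rceil,\qquad N=\lceil\log_2(1/\e)\rceil+1 .
\]

\subsection{Reweighting}
A \emph{history} is a sequence $\omega=((z_1,\eta_1),\dots,(z_j,\eta_j))$ of length $j\le\ell$, where $\eta_i\in\{-1,1\}$ and all the $z_i$ lie in a single $A_t$. Define
\[
w_\omega=\prod_{i=1}^j\Big(1+\frac{\eta_i}2f(z_i)\Big),\qquad
M_\omega(x)=\pE[w_\omega f(x)],\qquad
\rho_\omega(x,y)=\pE\big[w_\omega\1_{\{f(x)\ne f(y)\}}\big].
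\]
Admissible sets contain three arbitrary points, so $\rho_\omega$ is a semimetric on $V$. Moreover,
\begin{equation}\label{eq:Mlip}
|M_\omega(x)-M_\omega(y)|\le2\rho_\omega(x,y).
\end{equation}
Suppose that $\omega^\eta$ is a history obtained by appending $(z,\eta)$ to $\omega$. Then
\begin{equation}\label{eq:average}
\tfrac12\rho_\omega\le\rho_{\omega^\eta}\le\tfrac32\rho_\omega,\qquad \tfrac12(\rho_{\omega^{1}}+\rho_{\omega^{-1}})=\rho_\omega .
\end{equation}
Since $f(x)f(z)=1-2\cdot\1_{\{f(x)\ne f(z)\}}$, we also have
\begin{equation}\label{eq:identity}
M_{\omega^\eta}(x)=M_\omega(x)-\eta\rho_\omega(x,z)+\frac\eta2\pE[w_\omega].
\end{equation}
The last term does not depend on $x$.

\subsection{Two random partitions}
In this subsection $\sigma$ is a semimetric on $V$. An \emph{atom} is either a constant or a function of the form $\pm\sigma(\cdot,z)+\text{constant}$. In the second case we call $z$ its \emph{pole}.

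Fix a linear order on $V$ in which points with shallower nodes come first. Let $U\subseteq V$, and let $(R_z)_{z\in U}$ be independent exponential variables with mean $\mu$. For $u\in U$, let $c(u)$ be the first $z\in A(u)\cap U$ with $\sigma(u,z)<R_z$. It exists because $z=u$ qualifies. The fibers of $c(\cdot)$ are called \emph{clusters}, and the common value of $c(\cdot)$ on a cluster is its \emph{center}. On the cluster with center $c$, let $\delta$ be the minimum of the atoms
\begin{equation}\label{eq:atoms}
R_c-\sigma(\cdot,c)\qquad\text{and}\qquad\sigma(\cdot,z)-R_z\quad(z\in A(c)\cap U,\ z<c).
\end{equation}
If $c=c(u)$, then the points of $A(u)$ that precede $c$ are exactly the points of $A(c)$ that precede $c$. Hence $\delta(u)$ is the minimum of $|\sigma(u,z)-R_z|$ over all $z\in A(u)\cap U$ with $z\le c(u)$.

\begin{lem}\label{lem:carve}
The function $\delta$ is $1$-Lipschitz on each cluster. If $u,v\in U$ are comparable and lie in different clusters, then $\delta(u)+\delta(v)\le\sigma(u,v)$. For $u\in U$ and $r>0$ we have $\P(\delta(u)<r)\le2r/\mu$.
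\end{lem}

\begin{proof}
The first assertion is clear. For the second, suppose that $A(u)\subseteq A(v)$, and let $z$ be the earlier of $c(u)$ and $c(v)$. Then $z\in A(v)$ and $z\le c(u)$, so $z\in A(u)$ as well. Exactly one of $\sigma(u,z)$ and $\sigma(v,z)$ is less than $R_z$. Therefore $\delta(u)+\delta(v)\le|\sigma(u,z)-\sigma(v,z)|\le\sigma(u,v)$.

For the third, reveal the radii of the points of $A(u)\cap U$ in order, until the first $z$ with $R_z>\sigma(u,z)-r$. By memorylessness, $R_z>\sigma(u,z)+r$ with conditional probability at least $e^{-2r/\mu}$. In that case $c(u)=z$ and $\delta(u)\ge r$.
\end{proof}

Next let $a_1,\dots,a_p$ be atoms on a set $Q$, with $p\ge2$, and let $\zeta_0,\dots,\zeta_p$ be independent exponential variables with mean $\mu'$. Let $g(u)$ and $g'(u)$ be the smallest and the second smallest of the numbers $a_i(u)-\zeta_i-\zeta_0$. Partition $Q$ into \emph{pieces}, according to the index that attains $g(u)$ and to whether $g(u)>0$. Put
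\[
\gamma=\tfrac12\min\{|g|,\ g'-g\}.
\]

\begin{lem}\label{lem:select}
The functions $g$ and $\gamma$ are $1$-Lipschitz on $Q$, and $g_+=\max\{g,0\}$ is an atom on each piece. If $u,v$ lie in different pieces, then $\gamma(u)+\gamma(v)\le\sigma(u,v)$. For $u\in Q$ and $r>0$ we have $\P(\gamma(u)<r)\le6r/\mu'$.
\end{lem}

\begin{proof}
Order statistics of $1$-Lipschitz functions are $1$-Lipschitz, which gives the first assertion. If $g(u)>0\ge g(v)$, then $|g(u)|+|g(v)|\le\sigma(u,v)$. If the minimizing indices at $u$ and $v$ are $i\ne j$, then
\[
(g'-g)(u)+(g'-g)(v)\le(a_j-a_i)(u)-(a_j-a_i)(v)\le2\sigma(u,v).
\]
Finally, condition on the minimizing index $i$ at $u$ and on all the variables other than $\zeta_i$. By memorylessness, $g'(u)-g(u)$ stochastically dominates an exponential variable with mean $\mu'$. It is thus less than $2r$ with probability at most $2r/\mu'$. The density of $\zeta_0$ is at most $1/\mu'$, so $\P(|g(u)|<2r)\le4r/\mu'$.
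\end{proof}

\subsection{The construction}
There are $N$ stages, numbered $0,\dots,N-1$. Before stage $k$ we have a function $\Phi_k:V\to\R$, a \emph{clearance} $\beta_k:V\to[0,\infty]$, and a partition of $V$ into \emph{cells}. Each cell $U$ carries a node $t$ and a history $\omega$, and the following properties hold.
\begin{enumerate}
\item[(I1)] The node of every $u\in U$ is $t$ or a descendant of $t$. The points of $\omega$ lie in $A_t$.
\item[(I2)] The function $\Phi_k-M_\omega$ is constant on $U$.
\item[(I3)] The function $\beta_k$ is $1$-Lipschitz on $(U,\rho_\omega)$, or identically infinite.
\end{enumerate}
Initially $V$ is a single cell, carrying the root and the empty history. We set $\Phi_0=M_\varnothing$, $\beta_0=\infty$ and $s_{-1}=2^L$.

At stage $k$, choose $J_k$ uniformly from $\{L,L+1,\dots,20L\}$ and put $s=s_k=2^{-J_k}s_{k-1}$. Toss a fair coin to declare the stage \emph{fine} or \emph{coarse}. Then treat each cell $U$ independently as follows. Here $t$ and $\omega$ are its node and history, and $\sigma=\rho_\omega$.

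\smallskip\noindent\emph{Step 1.} Partition $U$ into clusters as in Lemma~\ref{lem:carve}. Use $\mu=s/(4m)$ in a fine stage and $\mu=ms$ in a coarse stage.

\smallskip\noindent\emph{Step 2.} In a fine stage put $S=\varnothing$. In a coarse stage choose $i$ uniformly from $\{1,\dots,m\}$, and let $S$ contain each point of $V_t$ independently with probability $2^{-i}$.

\smallskip\noindent\emph{Step 3.} Partition each cluster $Q$ into pieces as in Lemma~\ref{lem:select}, with $\mu'=s/m^3$. The atoms are those in \eqref{eq:atoms}, the constant $s$, and the functions $\sigma(\cdot,z)-s/4$ for $z\in S$.

\smallskip\noindent\emph{Step 4.} Call $Q$ \emph{live} if $\omega$ has length less than $\ell$, if $\beta_k\ge s$ throughout $Q$, and if, in the case of a fine stage, the center of $Q$ is not in $V_t$. Put $\phi_k=g_+$ on live clusters and $\phi_k=0$ on the others.

\smallskip\noindent\emph{Step 5.} Give each cluster an independent uniform sign $\chi_Q$. On $Q$, put
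\[
\Phi_{k+1}=\Phi_k+\chi_Q\phi_k,\qquad\theta_k=\min\{\delta,\gamma\},\qquad\beta_{k+1}=\tfrac12\min\{\beta_k,\theta_k\}.
\]
The pieces of $Q$ are the new cells, and they carry the node of the center of $Q$. Consider a piece on which $Q$ is live, $g>0$, and the minimizing atom has a pole $z$. There $\chi_Q\phi_k=-\eta\sigma(\cdot,z)+\text{constant}$, where the sign $\eta$ is $\chi_Q$ or $-\chi_Q$ according to the form of the atom. Append $(z,\eta)$ to the history of this piece, and say that its points are \emph{reweighted}. All other pieces keep the history $\omega$.

\smallskip
If $c$ is the center of $Q$, then the node of $c$ is $t$ or a descendant of $t$, and every pole lies in $A(c)$. So (I1) persists. Property (I2) follows from \eqref{eq:identity}, because $\phi_k$ is constant on the pieces that are not reweighted. Property (I3) follows from the two lemmas and the lower bound in \eqref{eq:average}. We have
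\begin{equation}\label{eq:phi}
0\le\phi_k\le\min\{s_k,\ \delta,\ \beta_k\}.
\end{equation}
The output is $\Phi=\Phi_N$. It satisfies $|\Phi|\le1+\sum_{k\ge0}s_k\le3$, and the claim about the running time is clear.

Let $\F_k$ be generated by the choices made before stage $k$. Let $\G_k$ be generated by $\F_k$ and all the choices of stage $k$ except the signs. For $x,y\in V$, write $\omega_k(x)$ for the history of the cell of $x$ before stage $k$, and put
\[
\xi_k=\rho_{\omega_k(x)}(x,y).
\]
By \eqref{eq:average},
\begin{equation}\label{eq:mart}
\xi_0=\rho(x,y),\qquad\E[\xi_{k+1}\mid\G_k]=\xi_k,\qquad\tfrac12\xi_k\le\xi_{k+1}\le\tfrac32\xi_k .
\end{equation}

\subsection{The upper bound}
Let $x,y$ be comparable. If they share a cell at the end, then $|\Phi(x)-\Phi(y)|\le2\xi_N$ by (I2) and \eqref{eq:Mlip}.

Otherwise, let $k$ be the stage that separates them. As before, $|\Phi_k(x)-\Phi_k(y)|\le2\xi_k$. Stage $k$ changes this difference by at most $\xi_k$. Indeed, $\phi_k$ is $1$-Lipschitz on each cluster, and if $x,y$ lie in different clusters then $\phi_k(x)+\phi_k(y)\le\delta(x)+\delta(y)\le\xi_k$. For the later stages, \eqref{eq:phi} and the halving of the clearance give
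\[
\sum_{j>k}\big(\phi_j(x)+\phi_j(y)\big)\le2\beta_{k+1}(x)+2\beta_{k+1}(y)\le\theta_k(x)+\theta_k(y)\le\xi_k .
\]
The last step is Lemma~\ref{lem:carve} or Lemma~\ref{lem:select}, according to whether the clusters differ. Thus $|\Phi(x)-\Phi(y)|\le4\xi_k\le8\xi_{k+1}$.

In both cases $|\Phi(x)-\Phi(y)|$ is at most $8$ times the value of the martingale $(\xi_j)$ at a bounded stopping time. This proves \eqref{eq:upper}.

\subsection{A single stage}
Fix $x,y\in V$. In this subsection we condition on $\F_k$ and $J_k$. We write $U,t,\omega$ for the cell of $x$, its node and its history, and put $\sigma=\rho_\omega$ and $s=s_k$. The two lemmas give
\begin{equation}\label{eq:margin}
\P(\theta_k(x)<r)\le7m^3r/s\qquad(r>0).
\end{equation}

Call the stage \emph{typical at $u\in U$} if none of the following variables exceeds $m$ times its mean: the $R_z$ with $z\in A(u)\cap U$, and the $\zeta_i$ of the cluster of $u$. There are at most $3W+2\le2^m$ of them. So the stage is atypical at $u$ with probability at most $(2/e)^m\le1/m$, even conditionally on the coin and on $S$. If it is typical at $u$, then $g(u)$ is within $2s/m^2$ of the minimum of the unperturbed atoms at $u$. Also, the cluster of $u$ then has diameter at most $s/2$ in a fine stage and at most $2m^2s$ in a coarse stage.

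Let $\Delta_k=(\Phi_{k+1}-\Phi_k)(x)-(\Phi_{k+1}-\Phi_k)(y)$.

\begin{lem}\label{lem:separate}
If $s\le\sigma(x,y)<2s$, if $\beta_k(x)\ge3m^2s$, and if $\omega$ has length less than $\ell$, then $\E|\Delta_k|\gtrsim s/m$.
\end{lem}

\begin{proof}
If the stage is typical at $u\in\{x,y\}\cap U$, then (I3) gives $\beta_k\ge3m^2s-2s-2m^2s\ge s$ on the cluster of $u$. We always have $|\Delta_k|\ge|\phi_k(x)-\phi_k(y)|$. When $x$ and $y$ lie in different clusters, their signs are independent, and so $\E[|\Delta_k|\mid\G_k]\ge\phi_k(x)$. There are three cases.

\emph{Case 1: $\sigma(x,V_t)>s/4$.} With probability at least $\frac14$ the stage is fine, it is typical at $x$, and $\delta(x)\ge s/(32m)$. The center of the cluster of $x$ is then within distance $s/4$ of $x$, so it is not in $V_t$. The cluster is live and does not contain $y$, and $\phi_k(x)\ge s/(32m)-2s/m^2\gtrsim s/m$.

\emph{Case 2: $y\notin U$.} With probability $\gtrsim1/m$ the stage is coarse, $i=m$, $S=\varnothing$, the stage is typical at $x$, and $\delta(x)\ge s$. Then $\phi_k(x)\ge s/2$.

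\emph{Case 3: $y\in U$ and $\sigma(x,V_t)\le s/4$.} Condition on the stage being coarse, and put $\psi(u)=\min\{(\sigma(u,S)-s/4)_+,s\}$. Given $S$, with probability at least $\frac12$ the stage is typical at both points and $\delta(x),\delta(y)\ge s$. Then $\psi-2s/m^2\le\phi_k\le\psi$ at $x$ and at $y$. It is therefore enough to show that
\begin{equation}\label{eq:bourgain}
\E|\psi(x)-\psi(y)|\ge\frac s{32m}.
\end{equation}
Fix $r\in(s/4,s/2)$. The $\sigma$-balls of radius $r$ around $x$ and $y$ are disjoint. Their union contains $\nu$ points of $V_t$, where $1\le\nu\le W$. With probability $1/m$, the index $i$ satisfies $2\nu\le2^i<4\nu$. Given this, $S$ contains exactly one of these $\nu$ points with probability at least $\nu2^{-i}(1-\nu2^{-i})\ge\frac18$. In that event exactly one of $\psi(x),\psi(y)$ exceeds $r-s/4$. Integration over $r$ gives \eqref{eq:bourgain}.
\end{proof}

Let $n_k^-$ and $n_k^+$ be the numbers of points of $V_t$ within $\sigma$-distance $s/4$ and $3s$ of $x$, respectively.

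\begin{lem}\label{lem:count}
The probability that the stage is coarse and $x$ is reweighted is at most
\[
\frac1m\Big(9+\log_2\frac{1+n_k^+}{1+n_k^-}\Big).
\]
\end{lem}

\begin{proof}
Condition on the stage being coarse. Suppose that it is typical at $x$ and that $x$ is reweighted. Every atom is then positive at $x$. Comparison with the constant atom shows that the minimizing atom is at most $2s$ at $x$. If it is one of the atoms \eqref{eq:atoms}, then $\delta(x)\le2s$, which has probability at most $4/m$.

Otherwise $s/4<\sigma(x,S)\le3s$. Given $i$, this has probability at most
\[
\min\{2^{-i}n_k^+,\ \exp(-2^{-i}n_k^-)\}.
\]
Sum this over $i\ge1$. The indices with $2^i\ge1+n_k^+$ contribute at most $2$, and those with $2^i\le n_k^-$ contribute at most $1$. There are at most $1+\log_2\frac{1+n_k^+}{1+n_k^-}$ other indices. It remains to divide by $m$ and to add the probability of an atypical stage.
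\end{proof}

\subsection{The lower bound}
Fix $x,y$ with $\rho(x,y)\ge\e$. Let $\P^*$ be the probability measure with density $\xi_N/\xi_0$ with respect to $\P$. By \eqref{eq:mart}, its density on $\G_k$ is $\xi_k/\xi_0$, which is $\F_k$-measurable. Hence, conditionally on $\F_k$, all the choices of stage $k$ other than the signs have the same law under $\P^*$ as under $\P$. In particular, \eqref{eq:margin} and Lemma~\ref{lem:count} hold under $\P^*$.

Put
\[
Y_k=\log_2\frac{s_{k-1}}{\xi_k},\qquad Z_k=\log_2\frac{s_k}{\xi_k}=Y_k-J_k .
\]
Then $|Y_{k+1}-Z_k|\le1$, so both sequences decrease by at least $L-1$ at each stage. Also $L\le Y_0\le L+\log_2(1/\e)$. Let $\kappa$ be the first $k$ with $Y_k\le20L$. It is a stopping time, and $\kappa\le N-1$. Let $\mathcal E\in\F_\kappa$ be the event that
\[
Y_\kappa\ge L,\qquad\beta_\kappa(x)\ge3m^2\xi_\kappa,\qquad\text{and $\omega_\kappa(x)$ has length less than $\ell$}.
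\]

\begin{lem}\label{lem:good}
If $c_0$ is large enough, then $\P^*(\mathcal E)\ge\frac12$.
\end{lem}

\begin{proof}
We treat the three conditions in turn.

If $Y_\kappa<L$, then $k=\kappa-1$ satisfies $20L<Y_k<21L+1$ and $J_k\ge19L$. At most two stages have $Y_k$ in this interval. So the first condition fails with probability at most $2(L+1)/(19L+1)\le\frac18$.

Suppose that the first condition holds and the second fails. Since
\[
\beta_\kappa(x)=\min_{j<\kappa}2^{j-\kappa}\theta_j(x)\qquad\text{and}\qquad\xi_\kappa\le2^{\kappa-j}\xi_j,
\]
some $j<\kappa$ satisfies $\theta_j(x)<3m^24^{\kappa-j}\xi_j$. From $L\le Y_\kappa\le Z_j+1-(\kappa-j-1)(L-1)$ we get $Z_j\ge(\kappa-j)(L-1)\ge4(\kappa-j)$. Therefore
\[
Z_j\ge L-1\qquad\text{and}\qquad\theta_j(x)<3m^22^{-Z_j/2}s_j .
\]
This event no longer refers to $\kappa$, and $Z_j$ is determined by $\F_j$ and $J_j$. By \eqref{eq:margin}, the probability that it occurs for some $j$ is at most
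\[
\E^*\sum_{j:\,Z_j\ge L-1}21m^52^{-Z_j/2}\le42m^52^{-(L-1)/2}\le\frac{60}m .
\]

For the third condition we count the stages at which $x$ is reweighted. The node of the cell of $x$ only moves down, so the stages split into at most $h$ runs on which this node is constant. A reweighting in a fine stage ends a run, so there are at most $h$ of these. Suppose that $k$ and $k+1$ belong to the same run. If $\rho_{\omega_{k+1}(x)}(x,z)\le3s_{k+1}$, then $\rho_{\omega_k(x)}(x,z)\le6s_{k+1}\le s_k/4$. Hence $n_{k+1}^+\le n_k^-$. The logarithms in Lemma~\ref{lem:count} thus sum to at most $\log_2(1+W)\le m$ over each run. The $\P^*$-expectation of the total number of reweightings of $x$ is consequently at most $2h+9N/m$. This is at most $\ell/8$ when $c_0$ is large. By Markov's inequality, the third condition fails with probability at most $\frac18$.
\end{proof}

On $\mathcal E$ we have $J_\kappa=\lceil Y_\kappa\rceil$ with conditional probability $1/(19L+1)$. In that case $s_\kappa\le\xi_\kappa<2s_\kappa$, and Lemma~\ref{lem:separate} applies. The sequence $\Phi_k(x)-\Phi_k(y)$ is a martingale whose increments $\Delta_k$ are conditionally symmetric. It follows that
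\[
\E|\Phi(x)-\Phi(y)|\ge\E|\Phi_{\kappa+1}(x)-\Phi_{\kappa+1}(y)|\ge\E|\Delta_\kappa|\gtrsim\frac{\E[\xi_\kappa\1_{\mathcal E}]}{Lm}=\frac{\rho(x,y)\,\P^*(\mathcal E)}{Lm}.
\]
By Lemma~\ref{lem:good} this proves \eqref{eq:lower}, and with it Theorem~\ref{thm:round}.\qed

\section{From treewidth to doubling}

\subsection{Portals}
We first recall the random partition of \cite{CKRa,FRT}.

\begin{lem}\label{lem:ckr}
Let $(X,d)$ be a metric space with at most $n$ points, and let $R>0$ and $\lambda\ge2$. One can sample $r\in[R,\lambda R]$ and $\pi:X\to X$ such that all $x,y\in X$ satisfy
\[
d(x,\pi x)\le r,\qquad\E\big[r\1_{\{\pi x\ne\pi y\}}\big]\lesssim\frac{\log n}{\log\lambda}\,d(x,y).
\]
\end{lem}

\begin{proof}
Let $r$ have density $1/(r\log\lambda)$. Order $X$ uniformly at random, and let $\pi x$ be the first point within distance $r$ of $x$. Suppose that $\pi x\ne\pi y$, and that the earlier of these two points, $z$, is the $j$th closest point to $\{x,y\}$. Then $r$ lies between $d(z,x)$ and $d(z,y)$, and $z$ precedes the $j-1$ closer points. This contributes at most $d(x,y)/(j\log\lambda)$ to the expectation. Now sum over $j$.
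\end{proof}

The next construction is a variant of Talwar's \cite{Tal}. Let $(X,d)$ be a subset of a $K$-doubling space, with $K\ge2$. Suppose that it has at most $n$ points, and that its \emph{aspect ratio}, the diameter divided by the least positive distance, is at most $n^{10}$. Let $r$ range over $O(\log n)$ consecutive powers of $2$, from below the least distance to above the diameter.

At the top scale take the trivial partition. At every other scale $r$, use Lemma~\ref{lem:ckr} with $R=r/4$ and $\lambda=2$ to partition $X$ into sets of diameter at most $r$. Refine each partition by those at all the larger scales. We get nested partitions $\mathcal Q_r$, and $\mathcal Q_r$ separates $u$ from $v$ with probability $\lesssim d(u,v)\log n/r$.

For each $r$, fix a maximal set whose mutual distances exceed $r/\log^2n$. Let $N_r(u)$ be the part containing $u$ of the associated Voronoi partition. For each scale $r$, each $Q\in\mathcal Q_r$ and each Voronoi part that meets $Q$, create a new vertex $p$, called a \emph{portal}, and join it to all the points of $Q$. Let $\bar p$ be an independent uniformly random point of that Voronoi part, and put $\bar u=u$ for $u\in X$. This defines a graph $H$ with at most $n^2$ vertices. A semimetric $\sigma$ on $X$ extends to them by $\bar\sigma(p,p')=\sigma(\bar p,\bar p')$.

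By doubling, each $Q$ has at most $(\log n)^{O(\log K)}$ portals. The nested partitions form a tree. Assign to $Q$ the bag that consists of the portals of $Q$ and of its ancestors, together with the point of $Q$ if $Q$ is at the bottom scale. This is a tree decomposition, so
\begin{equation}\label{eq:tw}
\text{the treewidth of $H$ is at most }(\log n)^{O(\log K)}.
\end{equation}

For distinct $u,v\in X$, let $r$ be the least scale at which they lie in a common $Q\in\mathcal Q_r$. Let $p_{uv}$ be the portal of $Q$ that corresponds to $N_r(u)$. It is adjacent to both $u$ and $v$. These points are separated by $\mathcal Q_{r/2}$, so every semimetric $\sigma$ on $X$ satisfies
\begin{equation}\label{eq:portal}
\E\,\bar\sigma(u,p_{uv})\lesssim\sum_r\frac{d(u,v)\log n}{r}\cdot\frac1{|N_r(u)|}\sum_{z\in N_r(u)}\sigma(u,z).
\end{equation}
Since $\diam N_r(u)\le2r/\log^2n$, the case $\sigma=d$ gives
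\begin{equation}\label{eq:stretch}
\E\big[\bar d(u,p_{uv})+\bar d(p_{uv},v)\big]\lesssim d(u,v).
\end{equation}

Given capacities $C$ on $X$, orient each pair arbitrarily, and define $C^H$ by moving $C_{uv}$ onto each of the two edges $\{u,p_{uv}\}$ and $\{p_{uv},v\}$. Keep the demands on $X$. By the triangle inequality, every set $E$ of vertices of $H$ satisfies
\begin{equation}\label{eq:restrict}
C(\1_{E\cap X})\le C^H(\1_E).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:PI}]
Volume doubling implies that the graph metric is $K^{O(1)}$-doubling and that all degrees are less than $K$. The aspect ratio is at most $n$. Construct $H$. Let $E$ be an optimal set, and put $\sigma(u,v)=|\1_E(u)-\1_E(v)|$.

Write $r'=r/\log^2n$. The set $N_r(u)$ lies in $B(u,2r')$ and contains the ball of radius $r'/2$ around its Voronoi center. Hence $|N_r(u)|\ge K^{-3}|B(u,2r')|$. Summing \eqref{eq:portal} over the edges and applying \eqref{eq:PI}, we get
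\[
\E\,C^H(\bar\sigma)\le|\partial E|+2\sum_{uv\text{ an edge}}\E\,\bar\sigma(u,p_{uv})\lesssim|\partial E|+\sum_r\frac{\log n}{r}K^5r'|\partial E|\lesssim K^5|\partial E|.
\]
The semimetric $\bar\sigma$ is that of a cut in $H$. So $\OPT(C^H,D)\lesssim K^5\OPT(C,D)$ with probability at least $\frac12$. Apply Theorem~\ref{thm:main} to $(C^H,D)$, using \eqref{eq:tw}, and restrict its output to $X$, using \eqref{eq:restrict}. Repetition increases the probability of success.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:doubling}}
First let $Y\subseteq X$ have aspect ratio at most $n^{10}$. We claim that one can sample in polynomial time a function $\Phi_Y:Y\to\R$ with $|\Phi_Y|\le3n\diam Y$ and
\begin{equation}\label{eq:bounded}
\frac{d(x,y)}{c_1(X)\,\tau\log\tau}\lesssim\E|\Phi_Y(x)-\Phi_Y(y)|\lesssim d(x,y)\qquad(x,y\in Y).
\end{equation}
Rescale so that $\diam Y=1/n$. Construct $H$ from $Y$, and apply Lemma~\ref{lem:hier} to it. By \eqref{eq:tw} we have $\log W\lesssim\tau$. Maximize $\alpha$ over the local systems whose semimetric satisfies $\alpha\bar d\le\rho\le\bar d$.

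The metric induced on $Y$ by an optimal $1$-Lipschitz embedding into $L_1$ is a nonnegative combination of nontrivial cut semimetrics. Each of these cuts separates a fixed point of $Y$ from some other point, so their total weight is at most $n\diam Y=1$. Put the remaining weight on the trivial cut, and extend the cuts by $p\mapsto\bar p$. This shows that $\alpha\ge1/c_1(X)\ge1/n$. In particular, $\rho(x,y)\ge n^{-12}$ for distinct $x,y\in Y$.

Apply Theorem~\ref{thm:round} with $\e=n^{-12}$. The lower bound in \eqref{eq:bounded} is \eqref{eq:lower}. The upper bound follows from \eqref{eq:upper} along the path $x,p_{xy},y$, together with \eqref{eq:stretch}. This proves the claim.

It remains to remove the restriction on the aspect ratio. Consider the at most $n^2$ integers $j$ for which some distance in $X$ lies in $[R,nR)$, where $R=n^j$. For each of them, reset all distances below $R/n^4$ to $0$, and let $d'$ be the resulting shortest-path semimetric. Then $d'\le d\le d'+R/n^3$. Apply Lemma~\ref{lem:ckr} to the metric quotient of $d'$, with $r\in[R/n^3,R/n^2]$, and choose a representative for each class. This gives a random $\pi:X\to X$ with $d(x,\pi x)\le2r$, and hence with $\E\,d(\pi x,\pi y)\lesssim d(x,y)$. It identifies all pairs at distance less than $R/n^4$, and distinct points of $\pi(X)$ are at distance at least $R/n^4$.

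Apply Lemma~\ref{lem:ckr} again, to $(\pi(X),d)$ with a radius $r'\in[n^2R,n^3R]$. Every fiber $Y$ of the resulting map has diameter at most $2r'$ and aspect ratio at most $2n^7$. On each fiber sample $\Phi_Y$, and shift it to vanish at a point of $Y$. Its expected absolute value at any point is then $\lesssim r'$. Let $\Psi_j(x)=\Phi_Y(\pi x)$, where $Y$ is the fiber that contains $\pi x$. By \eqref{eq:bounded} and Lemma~\ref{lem:ckr},
\[
\E|\Psi_j(x)-\Psi_j(y)|\lesssim\min\{d(x,y),n^3R\}\cdot\1_{\{d(x,y)\ge R/n^4\}}.
\]
The sum of these bounds over $j$ is $O(d(x,y))$.

If $d(x,y)\in[R,nR)$, then $d(\pi x,\pi y)\asymp d(x,y)$, and $\pi x,\pi y$ lie in the same fiber with probability $1-O(1/n)$. So $\Psi_j$ satisfies the lower bound in \eqref{eq:bounded} for this pair. Finally, $|\Psi_j(x)-\Psi_j(y)|\le n^{O(1)}d(x,y)$ always holds. By Hoeffding's inequality, $n^{O(1)}$ independent samples of $(\Psi_j)_j$ are the coordinates of the required embedding into $\ell_1$.\qed

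\subsection{Proof of Proposition~\ref{prop:gap}}
Let $\H$ be $\Z^5$ with the product
\[
(a,b,c,d,e)(a',b',c',d',e')=(a+a',b+b',c+c',d+d',e+e'+ac'+bd').
\]
Let $\Sigma$ consist of the first four basis vectors and their inverses, and let $Z$ be the fifth basis vector. Write $d_W$ for the word metric and $\B_r$ for its ball of radius $r$ around the identity. Then $|\B_r|\asymp r^6$ for $r\ge1$, and $d_W(0,Z^t)\asymp\sqrt t$. By \cite{LN} there is a metric $\nu\asymp d_W$ of negative type. By \cite{NY17,NY18} there is a universal constant $\lambda$ such that every $q\in\mathbb N$ and $f:\H\to\R$ satisfy
\begin{equation}\label{eq:NY}
\Bigg(\sum_{t=1}^{q^2}\frac1{t^2}\bigg(\sum_{g\in\B_q}|f(gZ^t)-f(g)|\bigg)^2\Bigg)^{1/2}\lesssim\sum_{g\in\B_{\lambda q}}\sum_{s\in\Sigma}|f(gs)-f(g)|.
\end{equation}

For large $q$, consider the subgroup $\Gamma=(q\Z)^4\times q^2\Z$. Let $G$ be the graph on $\Gamma\backslash\H$ with edges $\{u,us\}$ for $s\in\Sigma$. The box $X=\{0,\dots,q-1\}^4\times\{0,\dots,q^2-1\}$ is a set of coset representatives. Thus $G$ has $n=q^6$ vertices and diameter $O(q)$.

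Every conjugate of a nontrivial element of $\Gamma$ has length $\gtrsim q$. Therefore $|B(u,r)|\asymp|\B_r|$ for $1\le r\le\diam G$, which gives volume doubling. Right multiplication permutes the vertices, so $\sum_u|\1_E(ug)-\1_E(u)|\lesssim r|\partial E|$ for $g\in\B_r$. Averaging over $g$ gives \eqref{eq:PI}. So $G$ is an $O(1)$-Poincar\'e graph.

Give its edges capacity $1$. For each vertex $u$ and each $1\le t\le q^2/2$, add demand $t^{-3/2}$ to the pair $\{u,uZ^t\}$. Let $E$ be a set of vertices, and put $b_t=\sum_u|\1_E(uZ^t)-\1_E(u)|$. Apply \eqref{eq:NY} to $g\mapsto\1_E(ug)$ and sum over $u$. Minkowski's inequality gives $(\sum_{t\le q^2}b_t^2/t^2)^{1/2}\lesssim|\partial E|$. By Cauchy--Schwarz, $D(\1_E)\lesssim\sqrt{\log q}\,|\partial E|$. Hence $\OPT\gtrsim1/\sqrt{\log q}$.

Now identify the vertices with $X$ and restrict $\nu$ to it. Only $O(q^5)$ edges wrap around the box. These have length $O(q)$, and all other edges have length $O(1)$. So $C(\nu)\lesssim q^6$. For each $t$, at least half of the pairs $\{u,uZ^t\}$ do not wrap around, so $D(\nu)\gtrsim q^6\log q$. Thus $\SDP\lesssim1/\log q$, which proves (a).

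For (b), construct $H$ from $(X,d_W)$. By \eqref{eq:restrict} we have $\OPT(C^H,D)\ge\OPT(C,D)$. The semimetric $\bar\nu$ is of negative type, and $\E\,C^H(\bar\nu)\lesssim C(\nu)$ by \eqref{eq:stretch}. So for some outcome the instance $(C^H,D)$ has gap $\gtrsim\sqrt{\log q}$. Its treewidth is $(\log q)^{O(1)}$ by \eqref{eq:tw}. Take $q$ as large as the bound $w$ permits.\qed

\begin{thebibliography}{99}\small
\bibitem{ALN} S. Arora, J. R. Lee and A. Naor. Euclidean distortion and the sparsest cut. \emph{J. Amer. Math. Soc.} 21 (2008).
\bibitem{ARV} S. Arora, S. Rao and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM} 56 (2009).
\bibitem{AR} Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. \emph{SIAM J. Comput.} 27 (1998).
\bibitem{BKS} B. Barak, P. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC 2017.
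\bibitem{Bar} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
\bibitem{BGHK} H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson and T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. \emph{J. Algorithms} 18 (1995).
\bibitem{Bou} J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel J. Math.} 52 (1985).
\bibitem{CKRa} G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the $0$-extension problem. \emph{SIAM J. Comput.} 34 (2005).
\bibitem{CKMSUV} P. Chalermsook, M. Kaul, M. Mnich, J. Spoerhase, S. Uniyal and D. Vaz. Approximating sparsest cut in low-treewidth graphs via combinatorial diameter. \emph{ACM Trans. Algorithms} 20 (2024).
\bibitem{CNR} A. Chang, A. Naor and K. Ren. Optimal rounding for Sparsest Cut. STOC 2025.
\bibitem{CK} J. Cheeger and B. Kleiner. Differentiating maps into $L^1$, and the geometry of BV functions. \emph{Ann. of Math.} 171 (2010).
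\bibitem{CK13} J. Cheeger and B. Kleiner. Realization of metric spaces as inverse limits, and bilipschitz embedding in $L_1$. \emph{Geom. Funct. Anal.} 23 (2013).
\bibitem{CKN} J. Cheeger, B. Kleiner and A. Naor. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. \emph{Acta Math.} 207 (2011).
\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
\bibitem{CKR} E. Chlamt\'a\v c, R. Krauthgamer and P. Raghavendra. Approximating sparsest cut in graphs of bounded treewidth. APPROX 2010.
\bibitem{CMV} V. Cohen-Addad, T. M\"omke and V. Verdugo. A $2$-approximation for the bounded treewidth sparsest cut problem in FPT time. IPCO 2022.
\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. System Sci.} 69 (2004).
\bibitem{FIKMZ} T. Friedrich, D. Issac, N. Kumar, N. Mallek and Z. Zeif. Approximate max-flow min-multicut theorem for graphs of bounded treewidth. STOC 2023.
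\bibitem{GKL} A. Gupta, R. Krauthgamer and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. FOCS 2003.
\bibitem{GTW} A. Gupta, K. Talwar and D. Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. STOC 2013.
\bibitem{KV} S. Khot and N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. \emph{J. ACM} 62 (2015).
\bibitem{KLMN} R. Krauthgamer, J. R. Lee, M. Mendel and A. Naor. Measured descent: a new embedding method for finite metrics. \emph{Geom. Funct. Anal.} 15 (2005).
\bibitem{LN} J. R. Lee and A. Naor. $L_p$ metrics on the Heisenberg group and the Goemans--Linial conjecture. FOCS 2006.
\bibitem{LLR} N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica} 15 (1995).
\bibitem{MPX} G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
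\bibitem{NY17} A. Naor and R. Young. The integrality gap of the Goemans--Linial SDP relaxation for Sparsest Cut is at least a constant multiple of $\sqrt{\log n}$. STOC 2017.
\bibitem{NY18} A. Naor and R. Young. Vertical perimeter versus horizontal perimeter. \emph{Ann. of Math.} 188 (2018).
\bibitem{OAI1} OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, github.com/openai/math, September 2026.
\bibitem{OAI2} OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, September 2026.
\bibitem{SA} H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3 (1990).
\bibitem{Tal} K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. STOC 2004.
\end{thebibliography}

\end{document}
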